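\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\begin{document}
\title{Power Aware Wireless File Downloading: The Capacity Region When Only Mean Loads Are Known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a downlink with $N$ users, $M$ servers and finitely many power options, where each transmission carries one packet and a user makes no request while its download is in progress. The scheduler knows only the load of each user, meaning the mean number of packets requested per idle slot. Traffic is otherwise arbitrary: it may be correlated across users and may react to the past. For all $N$ and $M$, we determine exactly which throughput vectors can be guaranteed under an average power constraint. The region is an explicit polyhedron. It is attained by the Lyapunov indexing heuristic of Wei and Neely after a correction that charges each user for the service it displaces, although computing the best charges is NP-hard in general. No policy guarantees more, even if it sees file sizes. For $M=1$, we also determine the region for users that draw their requests independently, from history-dependent laws with fixed means and bounded second moments. It is attained by a priced last-come-first-served rule, and any fixed fraction of it below one is attained with polynomial computation per slot.
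\end{abstract}

\section{Introduction}

Suppose $N$ users download files from an access point that can transmit to $M$ of them on each slot. A user stays idle for a while, requests a file, waits until the file is delivered, and then goes idle again. The access point chooses whom to serve and at what power. It wants high throughput within an average power budget. The system is a closed loop, since slow service delays future requests.

Wei and Neely \cite{wn14} posed this problem and solved it for one user with memoryless files. For many users they proposed the \emph{Lyapunov indexing} heuristic, which ranks users by the values of their single-user problems. They later proved it optimal in a special memoryless case with no power constraint \cite{wn16}. In their packet model, the index uses a single traffic statistic for user $n$. This is the \emph{load} $w_n=\lambda_n\overline{B}_n$, where $1/\lambda_n$ is the mean idle time and $\overline{B}_n$ is the mean file size. Their simulations also showed almost no change in throughput when the file size distribution was changed and its mean was kept.

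This leads to a basic question: \emph{what can be guaranteed from the loads alone, and does an index policy achieve it?} For queues with exogenous arrivals, the corresponding question is answered by the capacity region and max-weight scheduling \cite{te92,neely10}. The current paper answers it for the closed loop:
\begin{itemize}
\item For all $N$ and $M$, the throughputs and power budgets that can be guaranteed for all traffic with the given loads form an explicit polyhedron $\Lambda$ (Theorems \ref{thm:ach} and \ref{thm:conv}).
\item The region is attained by a \emph{sequential} Lyapunov index. Each user solves its single-user problem while paying, for each transmission, the index of the user it displaces. Without this charge, the heuristic can lose a factor of order $N$.
\item For $M=1$ and users whose requests are conditionally independent with bounded second moments, the exact region is given by a linear program. It can be strictly larger than $\Lambda$. A fraction $K/(K+1)$ of it is attained using $O(N^K)$ prices (Theorem \ref{thm:ind}).
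\item The two regions contain fractions $1-1/e$ and $3/4$, respectively, of anything achievable under any traffic with the same loads (Theorem \ref{thm:fluid}).
\end{itemize}
These are worst-case results, and the traffic used in the converses adapts to the history. For a fixed i.i.d.\ file size distribution the regions are inner bounds. We do not solve the Markov decision problem of \cite{wn14} for a given memoryless instance.

Prior work views that problem as a restless bandit \cite{whittle}. With known Markov dynamics, priority rules are asymptotically optimal in large systems under suitable conditions \cite{verloop}, and a 2-approximation is known for related machine replenishment problems \cite{gms}. The achievable region of a single-server finite-source queue is known in a memoryless case with a common request rate \cite{kameda}. These results depend on the distributions being specified.

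The closest work on guarantees from means is the theory of insensitivity. Processor sharing, preemptive last-come-first-served and balanced allocations have stationary laws that depend only on means \cite{kelly,bp03}. One can optimize within the balanced class \cite{bjp04}, in particular by linear programming \cite{lv06}. Section \ref{sec:ind} borrows this product-form structure. That theory does not bound what a policy outside the class can guarantee, whereas our converses cover all policies. History-dependent uncertainty is standard in robust dynamic programming \cite{iyengar} and adversarial queueing \cite{aqt}. Our treatment of time averages combines virtual queues \cite{neely10} with Blackwell's approachability argument \cite{blackwell}. With one power level per user, the offline problem behind our index turns out to be the unreliable job problem of \cite{adps}.

\section{System Model}

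Let $b_n(t)$ be the number of undelivered packets of user $n\in\{1,\ldots,N\}$ at the start of slot $t$, with $b_n(0)=0$. The user is \emph{active}, written $F_n(t)=1$, if $b_n(t)>0$. Otherwise it is \emph{idle} and $F_n(t)=0$. The scheduler picks $\alpha_n(t)$ from a finite set $\mathcal{A}_n$ that contains a null action $0$. At most $M$ users, all active, receive non-null actions. Action $a$ spends power $p_n(a)\geq0$ and delivers one packet with probability $q_n(a)$, regardless of the past. Assume $p_n(0)=q_n(0)=0$, and $q_n(a)>0$ for $a\neq0$. Let $D_n(t)\in\{0,1\}$ indicate a delivery.

At the end of slot $t$, each user that was idle during the slot requests a file of $R_n(t)\in\{0,1,2,\ldots\}$ packets, where $0$ means no request. Active users have $R_n(t)=0$. Thus:
\[ b_n(t+1)=b_n(t)-D_n(t)+R_n(t). \]
The \emph{observed history} consists of the states $F_n$, the actions and the deliveries. Our algorithms use nothing else. Our converses also allow the scheduler to see $b_n(t)$.

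\subsection{Traffic with known loads}

A \emph{source} is any causal rule for generating requests. Fix $w_1,\ldots,w_N>0$. A source is \emph{admissible} if under every policy, for each $n$ and with probability 1:
\begin{equation}\label{eq:load}
\sum_{t<T}\big[R_n(t)-w_n(1-F_n(t))\big]=o(T).
\end{equation}
This holds with $w_n=\lambda_n\overline{B}_n$ whenever the empirical means of the idle times and file sizes converge to $1/\lambda_n$ and $\overline{B}_n$. By the martingale law of large numbers, it also holds if requests have bounded second moments and:
\begin{equation}\label{eq:mean}
\expect{R_n(t)\mid\text{past}}=w_n(1-F_n(t)).
\end{equation}
Condition \eqref{eq:load} forces $R_n(T)=o(T)$, and hence $b_n(T)=o(T)$. Also, $\sum_{t<T}[D_n(t)-q_n(\alpha_n(t))]=o(T)$ with probability 1. Therefore every admissible source satisfies, with probability 1:
\begin{equation}\label{eq:e}
e_n(T)\triangleq\sum_{t<T}\big[q_n(\alpha_n(t))-w_n(1-F_n(t))\big]=o(T).
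\end{equation}

A \emph{target} is a nonnegative vector $(x,\beta)=(x_1,\ldots,x_N,\beta)$. A policy \emph{meets} it under a source if, with probability 1:
\[ \liminf_{T\to\infty}\frac1T\sum_{t<T}D_n(t)\geq x_n\ \ \forall n,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_np_n(\alpha_n(t))\leq\beta. \]
It \emph{guarantees} the target for a class of sources if it meets the target under each of them.

\subsection{Time averages via virtual queues}

For weights $\omega=(\theta_1,\ldots,\theta_N,Q)\geq0$, define the rewards:
\[ r_n(a)=\theta_nq_n(a)-Qp_n(a),\qquad r(t)=\sum_nr_n(\alpha_n(t)). \]
Suppose that for each $\omega$ we have a scheduling rule that can be started on any slot, and a number $g(\omega)$ that the rule is meant to earn per slot. The \emph{frame algorithm} for a target $(x,\beta)$ is as follows, with $t_0=0$:
\begin{itemize}
\item At time $t_k$, start the rule for the weights $\omega[k]$ given by the virtual queues
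\[ \theta_n=\Big[\sum_{t<t_k}\big(x_n-q_n(\alpha_n(t))\big)\Big]^+,\qquad
Q=\Big[\sum_{t<t_k}\Big(\sum_np_n(\alpha_n(t))-\beta\Big)\Big]^+ . \]
\item For $t_k<s\leq t_{k+1}$, the \emph{shortfall} at time $s$ is $\sum_{t=t_k}^{s-1}[g(\omega[k])-r(t)]/\|\omega[k]\|$, or $0$ if $\omega[k]=0$. Let $E(s)$ be the maximum of $1$ and all shortfalls up to time $s$.
\item Let $t_{k+1}$ be the first $s>t_k$ with $(s-t_k)^2\geq sE(s)$.
\end{itemize}

\begin{lemma}\label{lem:frame}
Suppose $\theta\cdot x-Q\beta\leq g(\omega)$ for all $\omega\geq0$. If $E(s)=o(s)$ with probability 1, then the frame algorithm meets $(x,\beta)$.
\end{lemma}
\begin{IEEEproof}
Fix a path with $E(s)=o(s)$, so that every frame ends. Let $T[k]=t_{k+1}-t_k$. The stopping rule gives:
\[ (T[k]-1)^2\leq t_{k+1}E(t_{k+1})\leq T[k]^2. \]
In particular $T[k]=o(t_{k+1})$. Let $\delta$ be the change over frame $k$ in the vector of sums inside the brackets $[\cdot]^+$. For a constant $C$ we have $\|\delta\|\leq CT[k]$ and $\|\omega[k]\|\leq Ct_k$. Thus:
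\[ \omega[k]\cdot\delta=\sum_{t=t_k}^{t_{k+1}-1}[\theta\cdot x-Q\beta-r(t)]\leq\|\omega[k]\|E(t_{k+1})\leq CT[k]^2. \]
Since $([u+d]^+)^2\leq([u]^++d)^2$, the drift satisfies $\|\omega[k+1]\|^2-\|\omega[k]\|^2\leq(2C+C^2)T[k]^2$. Summing over frames gives $\|\omega[k]\|=o(t_k)$. The result follows because $t_{k+1}/t_k\to1$ and the time averages of $D_n(t)$ and $q_n(\alpha_n(t))$ differ by $o(1)$.
\end{IEEEproof}

\section{Sequential Lyapunov Indexing}

\subsection{The region $\Lambda$}

For $a\neq0$, let $\rho_n(a)=w_n/(w_n+q_n(a))$. This is the fraction of slots that user $n$ occupies if it always receives action $a$ when active. Let $\rho_n(0)=0$.

A \emph{configuration} splits the users into $M$ ordered lists, possibly empty, and gives each user an action $a_n$. Define:
\begin{equation}\label{eq:vertex}
z_n=\rho_n(a_n)\prod_{m\text{ after }n\text{ in its list}}(1-\rho_m(a_m)),\qquad
x'_n=q_n(a_n)z_n,\qquad P'=\sum_np_n(a_n)z_n.
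\end{equation}
Let $\Lambda$ be the set of targets $(x,\beta)$ such that $x\leq x'$ and $\beta\geq P'$ for some convex combination $(x',P')$ of the points \eqref{eq:vertex}. From now on, $g(\omega)$ denotes the maximum of $\sum_nr_n(a_n)z_n$ over configurations. By the separating hyperplane theorem, a target lies in $\Lambda$ if and only if:
\begin{equation}\label{eq:support}
\theta\cdot x-Q\beta\leq g(\omega)\quad\forall\omega\geq0.
\end{equation}

\subsection{The index}

Fix $\omega$. For a charge $\tau\geq0$ per transmission, define:
\begin{equation}\label{eq:delta}
\Delta_n(\tau)=\max_{a\in\mathcal{A}_n}\rho_n(a)(r_n(a)-\tau)
=\max_{a\in\mathcal{A}_n}\frac{\theta_nq_n(a)-Qp_n(a)-\tau1_{\{a\neq0\}}}{1+q_n(a)/w_n}.
\end{equation}
This function is continuous and nonnegative. The index of \cite{wn14} is $\Delta_n(0)$.

The contribution of one list to $\sum_nr_n(a_n)z_n$ is found by starting at $\tau=0$ and applying $\tau\leftarrow\tau+\rho_n(a_n)(r_n(a_n)-\tau)$ to its users in order. Each update is nondecreasing in $\tau$. So the best actions are found one user at a time, and the update becomes $\tau\leftarrow\tau+\Delta_n(\tau)$. This gives the \emph{sequential index rule}:
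\begin{itemize}
\item Choose lists that attain $g(\omega)$. Along each list compute the indices
\[ \gamma_n=\tau_n+\Delta_n(\tau_n), \]
where $\tau_n$ is the index of the previous user in the list, or $0$ for the first user. Let $a_n$ attain $\Delta_n(\tau_n)$.
\item On each slot, among active users with $\Delta_n(\tau_n)>0$, serve the $M$ with the largest indices (all of them if there are fewer), using the actions $a_n$.
\end{itemize}

\subsection{Performance theorem}

\begin{theorem}\label{thm:ach}
For all $N$ and $M$, the frame algorithm with the sequential index rule guarantees any given target in $\Lambda$ for all admissible sources.
\end{theorem}
\begin{IEEEproof}
Fix a frame. Write $\Delta_n=\Delta_n(\tau_n)$ and $h_n=\Delta_n/w_n$, so that $g(\omega)=\sum_n\Delta_n$. If $\Delta_n>0$, then \eqref{eq:delta} gives $r_n(a_n)=\gamma_n+h_nq_n(a_n)$. In particular $0\leq h_n\leq\theta_n$.

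In each list, consider the last active user with $\Delta_n>0$, if there is one. Its index is the sum of $\Delta_m$ over the list up to and including that user. This is at least the sum of $\Delta_m$ over the active users of the list. There are $M$ lists, so the indices of the served users add up to at least $\sum_nF_n(t)\Delta_n$. Hence:
\begin{align*}
r(t)&\geq\sum_nF_n(t)\Delta_n+\sum_nh_nq_n(\alpha_n(t))\\
&=g(\omega)+\sum_nh_n\big[q_n(\alpha_n(t))-w_n(1-F_n(t))\big].
\end{align*}
Summing from the start of the frame shows that $E(s)\leq1+2\sum_n\max_{t\leq s}|e_n(t)|$, which is $o(s)$ by \eqref{eq:e}. Now apply Lemma \ref{lem:frame} and \eqref{eq:support}.
\end{IEEEproof}

\subsection{Why the charge is needed, and what it costs to compute}

Take $M=1$, error-free transmissions, and a power budget that never binds, so that $Q=0$. Fix $m\geq3$. Let one user have $\theta=1$ and $\rho=1-1/m$, and let $m$ others have $\theta=m/2$ and $\rho=1/m$. The uncharged indices are $1-1/m$ and $1/2$, so the heuristic of \cite{wn14} gives priority to the first user. That leaves a fraction $1/m$ of the slots for the others, and the total reward is at most $3/2$, even with memoryless files. In contrast, $g(\omega)\geq(1-1/e)m/2$.

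Choosing the lists is a deterministic problem that is solved once per frame. Suppose each user has one non-null action, and discard users with $r_n\leq0$. Read backwards, the lists form a schedule of unreliable jobs on $M$ machines, with success probabilities $1-\rho_n$ and rewards $r_n\rho_n/(1-\rho_n)$. That problem is solved by sorting on $r_n$ when $M=1$, and is NP-hard already for $M=2$ \cite{adps}. A list scheduling rule is $0.8531$-approximate for every $M$ \cite{al}. The proof above applies to any lists, with their value in place of $g(\omega)$. So in this case every target in $0.8531\,\Lambda$ is guaranteed with polynomial computation per frame.

\section{Optimality Over All Policies}\label{sec:conv}

This section builds a source under which no policy does noticeably better than $\Lambda$. The source does not depend on the policy or on the weights. The analysis assigns a price to each file, and the price depends on the order in which the scheduler will \emph{later} finish the files. Two lemmas prepare for this.

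\subsection{Prices for every order}

Fix $\omega$ and write $g=g(\omega)$. For real $\gamma$, define:
\[ h_n(\gamma)=\max\Big\{0,\ \max_{a\neq0}\frac{r_n(a)-\gamma}{q_n(a)}\Big\}. \]
This function is continuous and nonincreasing, and $h_n(\gamma)\leq\theta_n$ for $\gamma\geq0$. By definition:
\begin{equation}\label{eq:split}
r_n(a)\leq\gamma+h_n(\gamma)q_n(a)\quad\forall a\neq0.
\end{equation}
Below, $\sigma$ is a sequence of distinct users, and $\sigma n$ is $\sigma$ with user $n$ appended.

\begin{lemma}\label{lem:price}
There are prices $\gamma(\sigma)\geq0$ for the nonempty sequences with the following property. Let $U(\sigma)$ be the sum of the $M$ largest prices of nonempty prefixes of $\sigma$ (all of them if there are fewer). Then for all $\sigma$ and all $n\notin\sigma$:
\[ U(\sigma)\leq g,\qquad w_nh_n(\gamma(\sigma n))\leq U(\sigma n)-U(\sigma). \]
\end{lemma}
\begin{IEEEproof}
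For a set $\mathcal{T}$ of users and $v\in\mathbb{R}_+^M$, let $G_{\mathcal{T}}(v)$ be the largest coordinate sum that can be reached from $v$ by using each $n\in\mathcal{T}$ once, in any order, to replace some coordinate $v_i$ by $v_i+\Delta_n(v_i)$. Then $G_{\mathcal{T}}$ is continuous, $G_{\mathcal{T}}(v)\geq\sum_iv_i$, and $G_{\{1,\ldots,N\}}(0)=g$.

We construct vectors $v(\sigma)$ with $G_{\mathcal{T}}(v(\sigma))=g$, where $\mathcal{T}$ is the set of users outside $\sigma$. Start with $v(\emptyset)=0$. Given $v(\sigma)$ and $n\in\mathcal{T}$, pick a smallest coordinate of $v(\sigma)$ and call its value $\tau$. Let $v^\gamma$ be the vector with that coordinate replaced by $\gamma$. At $\gamma=\tau+\Delta_n(\tau)$ we have $G_{\mathcal{T}\setminus\{n\}}(v^\gamma)\leq g$, since this replacement is a permitted first step. As $\gamma\to\infty$ the left side tends to infinity. Hence equality holds at some $\gamma\geq\tau+\Delta_n(\tau)$. Set $\gamma(\sigma n)=\gamma$ and $v(\sigma n)=v^\gamma$.

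Each step replaces a smallest coordinate by a price that is at least as large. So $v(\sigma)$ consists of the $M$ largest prefix prices, padded with zeros. Therefore $U(\sigma)=\sum_iv_i(\sigma)\leq g$ and $U(\sigma n)-U(\sigma)=\gamma-\tau$. Finally, \eqref{eq:delta} gives, for $a\neq0$:
\[ r_n(a)-\gamma\leq r_n(a)-\tau-\Delta_n(\tau)\leq\Delta_n(\tau)q_n(a)/w_n. \]
Thus $w_nh_n(\gamma)\leq\Delta_n(\tau)\leq\gamma-\tau$.
\end{IEEEproof}

\subsection{Weights chosen with hindsight}

\begin{lemma}\label{lem:hind}
Let $\xi(t)$ be martingale differences with $|\xi(t)|\leq b$. Let $f(t)\in[0,c]$ be any random sequence, possibly depending on the future, that changes value at most $J$ times in $\{0,\ldots,T-1\}$ on every path. Then for each positive integer $\ell$:
\[ \expect{\sum_{t<T}f(t)\xi(t)}\leq bc\Big(\frac{T}{\sqrt{\ell}}+(J+1)\ell\Big). \]
\end{lemma}
\begin{IEEEproof}
Cut time into blocks of length $\ell$. At most $J+1$ blocks are incomplete or contain a change of $f$, and each contributes at most $bc\ell$. The others contribute at most $c$ times the sum, over all complete blocks, of $|\sum_{t\in\text{block}}\xi(t)|$. This sum has at most $T/\ell$ terms, each with mean at most $b\sqrt{\ell}$.
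\end{IEEEproof}

\subsection{A worst-case source}

Fix an integer $L\geq2$ with $w_nL\geq2$ for all $n$. Define scales by $L_{N+1}=L$ and $L_{d-1}=L_d^6$ for $d=N+1,\ldots,1$. Each file has a \emph{level}. It is \emph{live} from its request until it is finished or declared \emph{stale}. These labels are for bookkeeping only, and stale files can still be served. The source $\mathcal{S}_L$ acts as follows on slot $t$:
\begin{itemize}
\item Let $d(t)$ be one more than the largest level of a live file at the start of the slot, or $1$ if there is none.
\item Toss one coin $I(t)\in\{0,1\}$ with mean $1/L_{d(t)}$. If $I(t)=1$, every idle user $n$ requests a file of level $d(t)$. Its size is $w_nL_{d(t)}$, rounded to a neighboring integer at random without bias. If $I(t)=0$, there are no requests.
\item If live files were finished on this slot, let $i$ be their smallest level. All unfinished files of level above $i$, including any just requested, become stale.
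\end{itemize}
By induction, the levels of the live files are exactly $1,\ldots,d(t)-1$, and the live files of one level were all requested on the same slot. Each user holds at most one file, so $d(t)\leq N+1$. The source has bounded files and satisfies \eqref{eq:mean}, so it is admissible.

\subsection{The capacity theorem}

\begin{theorem}\label{thm:conv}
For all $N$, $M$ and $\omega\geq0$ there is a constant $C$, independent of $L$, such that every policy satisfies the following under $\mathcal{S}_L$:
\begin{equation}\label{eq:conv}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\expect{r(t)}\leq g(\omega)+CL^{-1/4}.
\end{equation}
This includes policies that know the source and see file sizes. Consequently, a target can be guaranteed for all admissible sources if and only if it lies in $\Lambda$. The same holds for the smaller class of bounded sources satisfying \eqref{eq:mean}.
\end{theorem}
\begin{IEEEproof}
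Take $T\geq L_0$. The letter $C$ denotes constants that do not depend on $L$, $T$ or the policy.

\emph{1) Counting files.} A file of level $d$ keeps user $n$ active for at least $\lfloor w_nL_d\rfloor$ slots. So at most $CT/L_d$ files of level $d$ are requested before time $T$. Finishing one of them makes at most $CL_{d+1}$ packets stale. Hence at most $CT/L$ packets become stale before time $T$.

\emph{2) Pricing files.} List the owners of the files that are live at the start of slot $t$ by increasing level. Within a level, list them in \emph{decreasing} order of the time, possibly infinite, at which their files stop being live. Break ties by user number. Call this sequence $\sigma(t)$.

If a live file is finished on slot $t$, the listed files that stop being live form a suffix of $\sigma(t)$, and no new file stays live. Otherwise any new files are appended. So the prefix that ends at a given file stays the same for as long as that file is listed. Give the file the price $\gamma$ of this prefix from Lemma \ref{lem:price}. Let $H_n(t)=h_n(\gamma)$ if user $n$ has a listed file of price $\gamma$ on slot $t$, and $H_n(t)=0$ otherwise. Define $f(t)=g-U(\sigma(t))\in[0,g]$.

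At most $M$ files are served on a slot, so \eqref{eq:split} gives:
\begin{equation}\label{eq:slot}
r(t)\leq g-f(t)+\sum_nH_n(t)q_n(\alpha_n(t))+\sum_{n\text{ stale}}\theta_nq_n(\alpha_n(t)).
\end{equation}
Staleness is determined by the past. By step 1, the last term has expected sum at most $CT/L$ over $t<T$.

By Lemma \ref{lem:price} and telescoping, the files appended on slot $t$ satisfy $\sum w_nh_n(\gamma)\leq f(t)$. Their sizes are at most $w_nL_{d(t)}+1$, and no file yields more packets than its size. Thus, on every path:
\begin{equation}\label{eq:paid}
\sum_{t<T}\sum_nH_n(t)D_n(t)\leq\sum_{t<T}I(t)L_{d(t)}f(t)+CT/L.
\end{equation}
Combining \eqref{eq:slot} and \eqref{eq:paid} gives:
\begin{align}
\sum_{t<T}\expect{r(t)}\leq gT+CT/L&+\sum_n\expect{\sum_{t<T}H_n(t)\big(q_n(\alpha_n(t))-D_n(t)\big)}\label{eq:noise1}\\
&+\expect{\sum_{t<T}f(t)\big(I(t)L_{d(t)}-1\big)}.\label{eq:noise2}
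\end{align}

\emph{3) Removing the hindsight.} The sequence $H_n(t)$ changes at most twice per file, and so at most $CT/L$ times. Lemma \ref{lem:hind} with $\ell=\lceil\sqrt{L}\rceil$ bounds the last sum in \eqref{eq:noise1} by $CTL^{-1/4}$.

For \eqref{eq:noise2}, fix $d\in\{1,\ldots,N+1\}$. Let $\sigma_d(t)$ be the prefix of $\sigma(t)$ formed by the levels below $d$, and let $f_d(t)=g-U(\sigma_d(t))$. Then $f(t)=f_d(t)$ whenever $d(t)=d$. The sequence $f_d(t)$ changes only when a file of level below $d$ is requested or finished, which happens at most $CT/L_d^6$ times. Apply Lemma \ref{lem:hind} to $f_d$ with:
\[ \xi(t)=1_{\{d(t)=d\}}(I(t)L_d-1),\qquad b=L_d,\qquad\ell=L_d^4. \]
The resulting bound is $CT/L_d$. Summing over $d$ bounds \eqref{eq:noise2} by $CT/L$. This proves \eqref{eq:conv}.

\emph{4) Conclusion.} If a policy meets $(x,\beta)$ under $\mathcal{S}_L$, then Fatou's lemma and \eqref{eq:conv} give $\theta\cdot x-Q\beta\leq g(\omega)+CL^{-1/4}$. A target outside $\Lambda$ violates \eqref{eq:support} for some $\omega$, so no policy meets it when $L$ is large. Theorem \ref{thm:ach} gives the other direction.
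\end{IEEEproof}

The theorem also settles the worst-case version of the objective in \cite{wn14}. For user weights $c\geq0$ and budget $\beta$, the largest weighted throughput that can be guaranteed for all admissible sources is:
\[ \max\{c\cdot x:(x,\beta)\in\Lambda\}=\min_{Q\geq0}\,[g(c,Q)+Q\beta]. \]
The equality is linear programming duality. Theorem \ref{thm:ach} attains the left side, and \eqref{eq:conv} shows that the right side cannot be exceeded.

\subsection{Geometric idle times}

Suppose it is also known that, whatever the past, an idle user $n$ makes a request with probability $\lambda_n$ and the file has mean size $\overline{B}_n>1$. This knowledge adds at most $\lambda_n$ to the throughput that can be guaranteed to user $n$.

To see this, take $L\geq\max_n1/\lambda_n$ and modify $\mathcal{S}_L$, writing $d=d(t)$. When $I(t)=1$, use the mean size $(w_n-\lambda_n)L_d+1$. When $I(t)=0$, let each idle user request a one-packet file with probability $(\lambda_nL_d-1)/(L_d-1)$. Such a file has no level and is stale at once. The request probability is now $\lambda_n$, and \eqref{eq:mean} still holds. The proof above is unchanged except for an extra $\sum_n\theta_n\lambda_n$ per slot from stale packets. So every guaranteed target has $([x-\lambda]^+,\beta)\in\Lambda$. The difference is small when idle periods last many slots.

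\section{Independent Users}\label{sec:ind}

The source $\mathcal{S}_L$ uses a common coin for all users. This section rules that out and assumes $M=1$. Call a source \emph{independent} if on each slot the idle users draw their requests independently, with fresh randomness, from laws determined by the observed history. The law for user $n$ must have mean $w_n$ and second moment at most a constant, which may depend on the source. This class contains the packet model of \cite{wn14} with any i.i.d.\ file sizes of finite variance.

\subsection{A linear program and its prices}

Write $S+n$ and $S-n$ for adding and removing a user. For $1\leq K\leq N$, let $\Lambda_K$ be the set of targets for which there are $\pi(S)\geq0$ and $y(S,n,a)\geq0$, indexed by $|S|\leq K$, $n\in S$ and $a\neq0$, such that:
\begin{gather}
\sum_S\pi(S)=1,\qquad\sum_{n,a}y(S,n,a)\leq\pi(S),\qquad\sum_aq_n(a)y(S,n,a)\leq w_n\pi(S-n),\label{eq:lp}\\
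x_n\leq\sum_{S,a}q_n(a)y(S,n,a),\qquad\beta\geq\sum_{S,n,a}p_n(a)y(S,n,a).\nonumber
\end{gather}
The last constraint in \eqref{eq:lp} is a one-sided form of detailed balance.

Fix $\omega$. For a trial value $u$, define prices by downward recursion:
\begin{equation}\label{eq:rec}
\gamma(S)=u\ \text{ if }|S|=K,\qquad\gamma(S)=u-\sum_{n\notin S}w_nh_n(\gamma(S+n))\ \text{ if }|S|<K.
\end{equation}
By induction, $\gamma(S)-u$ is nonpositive, continuous and nondecreasing in $u$. So there is exactly one $u\geq0$ with $\gamma(\emptyset)=0$. Call it $g_K=g_K(\omega)$, and use the corresponding prices from now on. Write $h(S,n)=h_n(\gamma(S))$. When this is positive, let $a(S,n)$ be an action that attains equality in \eqref{eq:split}.

\begin{lemma}\label{lem:lp}
(a) $0\leq\gamma(S)\leq\gamma(S+n)\leq g_K$ for $|S|<K$ and $n\notin S$.
(b) The maximum of $\theta\cdot x-Q\beta$ over $\Lambda_K$ is $g_K$.
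(c) $g_K\geq\frac{K}{K+1}g_N$.
\end{lemma}
\begin{IEEEproof}
(a) All prices are at most $g_K$, which gives monotonicity when $|S+n|=K$. For smaller sets, downward induction gives:
\[ \gamma(S+n)-\gamma(S)=w_nh(S+n,n)+\sum_{m\notin S+n}w_m\big[h(S+m,m)-h(S+n+m,m)\big]\geq0. \]
Nonnegativity follows from $\gamma(\emptyset)=0$.

(b) By \eqref{eq:split}, \eqref{eq:lp} and \eqref{eq:rec}:
\[ \sum_{S,n,a}r_n(a)y(S,n,a)\leq\sum_S\gamma(S)\pi(S)+\sum_S\sum_{n\in S}w_nh(S,n)\pi(S-n)=g_K. \]
For equality, start with $\pi(\emptyset)=1$ and work upward. Set $y(S,n,a)=w_n\pi(S-n)/q_n(a)$ if $h(S,n)>0$ and $a=a(S,n)$, and set it to $0$ otherwise. Set $\pi(S)=\sum_{n,a}y(S,n,a)$. Then normalize.

(c) Unfold the solution in (b) for $K=N$ into a tree of sequences. The empty sequence has mass $\pi(\emptyset)$. If $\sigma n$ has user set $S$ and $h(S,n)>0$, it is a child of $\sigma$. It has action $a=a(S,n)$, reward $r_n(a)\geq0$, and mass $w_n/q_n(a)$ times that of $\sigma$. The masses sum to $1$, and the mass-weighted rewards sum to $g_N$.

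Some residue class of depths modulo $K+1$ carries weighted reward at most $g_N/(K+1)$. Detach all nodes at those depths from their parents. This leaves subtrees of height at most $K$. In each subtree, delete the root's sequence from the front of every label. Add up masses by user set to get $\pi$, and by user set, last user and action to get $y$. After normalization these satisfy \eqref{eq:lp}. By (b), the non-root nodes of a subtree carry weighted reward at most $g_K$ times the mass of the subtree. Summing over subtrees gives $g_N-g_N/(K+1)\leq g_K$.
\end{IEEEproof}

\subsection{The stack rule}

The rule keeps a stack of files, which is emptied at the start of each frame. Let $S$ be the current set of their owners. Each slot has $N+1$ steps:
\begin{itemize}
\item \emph{Transmit.} If the stack is nonempty, serve its top file with action $a(S,n)$, where $n$ is the owner.
\item \emph{Visit} users $n=1,\ldots,N$ in turn, after the requests of the slot. If the top file belongs to $n$ and is finished, pop it. If instead $n\notin S$, $|S|<K$ and $h(S+n,n)>0$, call the visit an \emph{offer}, and push the waiting file of user $n$ if there is one.
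\end{itemize}
This is preemptive last-come-first-served with an admission price. The fixed visiting order deals with simultaneous requests.

A file of user $n$ is pushed and popped only at visits to $n$. Once it is finished, any file pushed directly above it belongs to some user $m<n$ and is popped at a visit to $m$. So whenever a finished file is on top, its owner is visited before the next transmit step. Hence the top file is unfinished at every transmit step.

\subsection{Performance theorem}

\begin{theorem}\label{thm:ind}
Let $M=1$. A target can be guaranteed for all independent sources if and only if it lies in $\Lambda_N$. The converse also holds for policies that know the source and see file sizes. For each $K\leq N$, the frame algorithm with the stack rule guarantees any given target in $\Lambda_K$ for all independent sources, and $\Lambda_K\supseteq\frac{K}{K+1}\Lambda_N$.
\end{theorem}
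\begin{IEEEproof}
The inclusion follows from Lemma \ref{lem:lp}(b), (c) and separation. For achievability we use Lemma \ref{lem:frame} with $g_K$ in place of $g$, and must show that $E(s)=o(s)$.

\emph{1) Scores.} Let $S$ be the stack set just before a step. Give a transmit step the score $\gamma(S)-g_K$, an offer to $n$ the score $w_nh(S+n,n)$, and any other visit the score $0$. For fixed $S$, the scores of a full cycle of $N+1$ steps sum to zero by \eqref{eq:rec}.

Assign each step to the file on top just before it, or to the empty stack. The steps assigned to one file, or to the empty stack, all have the same $S$. They follow the cyclic order without gaps, since every interruption begins and ends at a visit to the same user. For a popped file they form whole cycles. For each file still on the stack, and for the empty stack, at most one partial cycle remains, and its score is at least $-g_K$. So the total score since the start of the frame is always at least $-(K+1)g_K\geq-C\|\omega\|$.

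\emph{2) Offers.} At an offer to $n$, let $X$ be the number of waiting packets of user $n$. Call the offer \emph{old} if its file was pushed in an earlier frame. There are at most $N$ old offers per frame. Let $\mathcal{G}$ contain the observed history before this slot's requests, which of the users already visited made requests, and the sizes of all files pushed so far. For an offer that is not old, we claim that $\expect{X\mid\mathcal{G}}\geq w_n$. There are two cases:
\begin{enumerate}
\item User $n$ was idle on this slot. Then $\expect{X\mid\mathcal{G}}=w_n$ by independence.
\item User $n$ was active. Since $n\notin S$, it was not served on this slot, and its file has never been pushed. The history depends on the size of this file only through its being positive. Conditioning a nonnegative variable with mean $w_n$ on being positive cannot lower its mean.
\end{enumerate}

\emph{3) Shortfall.} A transmit step earns exactly $\gamma(S)+h(S,n)q_n(a(S,n))$, or $\gamma(\emptyset)=0$ if the stack is empty. The coefficient $h$ of a file is the same at its offer and at all of its transmissions in the frame, and $h\leq\|\omega\|$. Consider the following sums, taken over all frames:
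\[ \sum_{\text{transmissions}}\frac{h}{\|\omega\|}\big(q_n(\alpha_n(t))-D_n(t)\big),\qquad
\sum_{\text{offers that are not old}}\frac{h}{\|\omega\|}\big(X-\expect{X\mid\mathcal{G}}\big). \]
Both are martingales. Each file is counted at most once in the second, so both have second moment $O(s)$ at time $s$. By Doob's inequality and the Borel--Cantelli lemma along $s=2^j$, their running maxima in absolute value are $o(s)$ with probability 1. The largest file requested by time $s$ is also $o(s)$.

Within a frame, the sum of $hD_n(t)$ over transmissions equals the sum of $hX$ over offers, less the $h$-weighted packets still on the stack. By step 2, the sum of $r(t)-g_K$ from the start of the frame to time $s$ is therefore at least the total score minus $\|\omega\|\,o(s)$. The $o(s)$ term does not depend on the frame. Step 1 now gives $E(s)=o(s)$.

\emph{4) Converse.} Modify $\mathcal{S}_L$ so that each idle user tosses its own coin. If several users make requests on one slot, all of those files become stale at once. The labels are determined by the observed history, so this source is independent. Simultaneous requests add at most $N\sum_nw_n/L$ expected stale packets per slot.

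There is now one live file per level. Use the prices for $K=N$, and give the live file of level $i$ the price $\gamma(S_i)$, where $S_i$ is the set of owners of levels $1,\ldots,i$. Define $H_n(t)$ as before. It now depends only on the past. Let $S(t)$ be the set of all owners of live files. By Lemma \ref{lem:lp}(a), inequality \eqref{eq:slot} holds with $g_N$ in place of $g$ and $f(t)=g_N-\gamma(S(t))$.

Given the past, the expected $h$-weighted size of the file appended on slot $t$ is at most:
\[ \sum_{n\notin S(t)}w_nh(S(t)+n,n)=f(t). \]
So the expected sum of $\sum_nH_n(t)q_n(\alpha_n(t))$ over $t<T$ is at most that of $f(t)$. The long-run expected reward is thus at most $g_N+C/L$. Conclude as in Theorem \ref{thm:conv}.
\end{IEEEproof}

For fixed $K$, the value $g_K$ is found from a linear program of polynomial size, and the $O(N^K)$ prices then follow from \eqref{eq:rec}. Taking $K=\min\{N,\lceil1/\epsilon\rceil\}$ guarantees $(1-\epsilon)\Lambda_N$ with polynomial computation per slot.

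\section{The Value of Knowing the Distributions}

Let $\Lambda^{fl}$ be the fluid relaxation. It consists of the targets for which there are $z_n(a)\geq0$, $a\neq0$, with totals $z_n=\sum_az_n(a)$, such that:
\[ \sum_nz_n\leq M,\qquad x_n\leq\sum_aq_n(a)z_n(a)\leq w_n(1-z_n),\qquad\sum_{n,a}p_n(a)z_n(a)\leq\beta. \]

\begin{theorem}\label{thm:fluid}
Any target that is met by some policy under some admissible source lies in $\Lambda^{fl}$. Further:
\begin{enumerate}
\item[(a)] $(1-1/e)\Lambda^{fl}\subseteq\Lambda$, and for each $M$ the constant is best possible.
\item[(b)] If $M=1$, then $\frac34\Lambda^{fl}\subseteq\Lambda_N$, and the constant cannot be raised above $15/19$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the first claim, take limiting action frequencies along a subsequence of a sample path and use \eqref{eq:e}.

(a) We use the standard correlation gap argument \cite{adsy}. Fix $\omega$ and a fluid solution, and discard actions with $r_n(a)\leq0$. The constraints give $\sum_az_n(a)/\rho_n(a)\leq1$. Let each user independently pick action $a\neq0$ with probability $z_n(a)/\rho_n(a)$ and join a uniformly random list. Sort each list by increasing reward. If each user is independently marked with probability $\rho_n(a_n)$, the value of a list is its expected largest marked reward. With $z_n^s=\sum_{a:r_n(a)>s}z_n(a)$, this gives:
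\[ g(\omega)\geq M\int_0^\infty\Big[1-\prod_n(1-z_n^s/M)\Big]ds\geq(1-1/e)\sum_{n,a}r_n(a)z_n(a). \]
The last step uses $1-e^{-u}\geq(1-1/e)u$ on $[0,1]$. For tightness, take identical error-free users with $\rho=M/N$, $\theta_n=1$ and $Q=0$. The fluid value is $M$. By concavity $g(\omega)\leq M[1-(1-M/N)^{N/M}]$, which tends to $(1-1/e)M$ as $N\to\infty$.

(b) Fix a fluid solution and discard users with $z_n=0$. For $v_n\in[0,z_n/(1-z_n)]$, use the processor sharing law:
\[ \pi(S)=\frac{|S|!}{Z}\prod_{n\in S}v_n,\qquad y(S,n,a)=v_n\pi(S-n)\frac{z_n(a)}{z_n}, \]
where $Z$ normalizes $\pi$. These satisfy \eqref{eq:lp}. It suffices to choose $v$ so that $s_n\triangleq\sum_{S,a}y(S,n,a)$ equals $\frac34z_n$ for all $n$.

Fix $n$. Let $W_k$ be the sum of $\prod v_m$ over sequences of $k$ distinct users other than $n$. Let $Z_n=\sum_kW_k$ and $\kappa_n=\sum_k(k+1)W_k/Z_n$. Then $Z=Z_n(1+v_n\kappa_n)$ and $s_n=v_n/(1+v_n\kappa_n)$. Since $W_{i+j}\leq W_iW_j$, we have $\kappa_n\leq Z_n$. Therefore:
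\begin{equation}\label{eq:kappa}
1-\sum_{m\neq n}s_m=\frac1Z+s_n=\frac{1/Z_n+v_n}{1+v_n\kappa_n}\leq\frac1{\kappa_n}.
\end{equation}
Apply Brouwer's theorem to the map that projects $v+\frac34z-s(v)$ onto the box of allowed $v$. At a fixed point every $v_n$ is positive and $s_n\leq\frac34z_n$, with equality unless $v_n=z_n/(1-z_n)$. In that case \eqref{eq:kappa} gives $\kappa_n\leq4/(1+3z_n)$, so:
\[ \frac1{s_n}=\frac1{z_n}-1+\kappa_n\leq\frac1{z_n}+\frac{3(1-z_n)}{1+3z_n}\leq\frac4{3z_n}. \]
The last step is $(3z_n-1)^2\geq0$. Thus $s_n=\frac34z_n$ in all cases.

For the upper bound, take three error-free users with $w_n=1/2$, $\theta_n=1$ and $Q=0$. The fluid value is $1$. The recursion \eqref{eq:rec} gives $g_3=\frac{15}{4}(1-g_3)$, so $g_3=15/19$.
\end{IEEEproof}

In the last example $g(\omega)=1-(2/3)^3=19/27<15/19$, so independence can strictly enlarge the region. Part (b) also bounds the sensitivity that was tested by simulation in \cite{wn14}. With one server, independent users, geometric idle times and i.i.d.\ files of finite variance, changing the file size distributions while keeping their means changes the optimal weighted throughput by a factor of at most $4/3$.

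\section{Conclusions}

This paper found exactly what a closed-loop downloading system can guarantee when only the loads are known. For arbitrary traffic and any number of servers, the optimal policy is Lyapunov indexing with a charge for displaced service. For one server and conditionally independent users, it is a priced last-come-first-served rule. The exact region for independent users with several servers remains open, as does the exact worst case over fixed i.i.d.\ file size distributions.

\end{document}
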